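\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,xcolor,mdframed}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{main}{Main result}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\cnt}{\mathsf{n}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}

\title{Late-time recovery of the domain wall Loschmidt echo\\ in a finite isotropic XY chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Loschmidt echo $\mL$ of a block of $N$ flipped spins in the isotropic XY chain on a ring of $L$ sites. At fixed density $\nu=N/L$ and for $L\ll t\ll L^{5/3}$, outside a set of times of measure $O(L^{-3})$, we prove that
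\[
-\ln\mL(t)\sim\frac{L^3}{4\pi^4t}\,\ln\frac tL\;\sum_{k\ge1}\frac{\sin^2(\pi k\nu)}{k^3}.
\]
The upper bound on the echo holds for $L\ll t\le L^2$ with no exceptional times. Thus, for almost every $\tau=t/N$, the large $N$ dynamical free energy decays like $\ln\tau/\tau$, whereas on the infinite chain it grows at least logarithmically. The agreement between finite and infinite chains found at early times by P\'erez-Garc\'ia, Santilli and Tierz therefore cannot be extended to all times, however large the fixed ratio $L/N$ is. We obtain the corresponding law for an open chain as well.
\end{abstract}

\tableofcontents

\section{Introduction}
The Loschmidt echo is the probability that a quantum system is found again in its initial state. Its singularities in time define dynamical quantum phase transitions (DQPTs) \cite{Heyl}. For domain walls in the isotropic XY chain the echo is a determinant, and much is known when the chain is infinite. A single wall returns with probability $e^{-t^2}$ \cite{VSDH}, while the echo of a block of $N$ flipped spins eventually decays as a power of $t$ \cite{KLM}. P\'erez-Garc\'ia, Santilli and Tierz \cite{PST} studied the planar limit, $N\to\infty$ with $\tau=t/N$ fixed, and found a DQPT between these two behaviours at $\tau_{\rm cr}\approx0.331$. Bezzaz et al.\ \cite{BGKLMP} have since analyzed the saddle point of the late phase, and find a logarithmic singularity in place of the third order one proposed in \cite{PST}.

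An experiment has a finite number $L$ of qubits. Building on the work of Baik and Liu on positive weights \cite{BL}, the authors of \cite{PST} find that finite size corrections are exponentially small if $\tau<\tau_{\rm cr}$ and $L>2N$. They also predict a further transition caused by the finite density, and leave the subsequent dynamics open. To our knowledge, no asymptotic formula has been proposed for the echo at finite density and $t\gg L$.

In this work we prove such a formula, and with it a limit to any improvement of the finite size results of \cite{PST}. After many laps around the ring the echo recovers, according to an explicit law whose constant is a trilogarithm. The main difficulty is to bound from below a determinant with an oscillating weight. We do so by counting its exponentially small singular values, so no assumption on complex saddle points is needed.

\section{Main results}
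We follow the notation of \cite{PST}. On a ring of $L$ qubits, and for $0<N<L$, let
\[
H_{\rm XY}=-\sum_{j=0}^{L-1}\left(\sigma_j^-\sigma_{j+1}^++\sigma_j^+\sigma_{j+1}^-\right),\qquad
\lvert\psi_0\rangle=\lvert\underbrace{\downarrow\dots\downarrow}_{N}\underbrace{\uparrow\dots\uparrow}_{L-N}\rangle .
\]
The Loschmidt amplitude, the echo and the dynamical free energy are
\[
\mG_{N,L}(t)=\langle\psi_0\rvert e^{-itH_{\rm XY}}\lvert\psi_0\rangle,\qquad
\mL_{N,L}=|\mG_{N,L}|^2,\qquad
f_{N,L}(\tau)=-\frac{\ln\mL_{N,L}(N\tau)}{2N^2}.
\]
The density enters through
\[
\Phi(\nu)=\sum_{k\ge1}\frac{\sin^2(\pi k\nu)}{k^3}=\frac12\left[\zeta(3)-\Re\,\mathrm{Li}_3(e^{2\pi i\nu})\right].
\]

\begin{mdframed}[backgroundcolor=black!7,linewidth=0pt]
There are sets $E_{N,L}\subset\mathbb R$ of Lebesgue measure $O(L^{-3})$, and for every $\delta>0$ a constant $C_\delta$ independent of $N$ and $L$, with the following properties.
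\begin{main}\label{main1}
If $C_\delta L\le t\le L^{5/3}/C_\delta$ and $t\notin E_{N,L}$, then
\[
\mL_{N,L}(t)\ \ge\ \exp\left[-\big(\Phi(N/L)+\delta\big)\frac{L^3}{4\pi^4t}\ln\frac tL\right].
\]
\end{main}
\begin{main}\label{main2}
This lower bound is sharp. For every $t$ with $C_\delta L\le t\le L^2$,
\[
\mL_{N,L}(t)\ \le\ \exp\left[-\big(\Phi(N/L)-\delta\big)\frac{L^3}{4\pi^4t}\ln\frac tL\right].
\]
\end{main}
\begin{main}\label{main3}
Let $L=L(N)$ satisfy $L/N\to\ell\in(1,\infty)$. As $\tau\to\infty$ outside a null set, both $\liminf_Nf_{N,L}(\tau)$ and $\limsup_Nf_{N,L}(\tau)$ are asymptotic to
\[
\frac{\ell^3\,\Phi(1/\ell)}{8\pi^4}\,\frac{\ln\tau}{\tau}.
\]
Moreover, with an absolute constant $C$ and for almost every $\tau\ge\tau_0(\ell)$,
\begin{equation}\label{eq:error}
\liminf_{N\to\infty}\frac1{N^2}\ln\frac{\mL_{N,L}(N\tau)}{\mL_{N,\infty}(N\tau)}\ \ge\ \frac12\ln\tau-C .
\end{equation}
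\end{main}
\begin{main}\label{main4}
Main results \ref{main1} and \ref{main2} also hold for an open chain of $L$ qubits whose first $N$ spins are flipped, with $4\pi^4$ replaced by $\pi^4$ and with its own exceptional sets.
\end{main}
\end{mdframed}

At half filling the law in main result \ref{main3} reads $\frac{7\zeta(3)}{8\pi^4}\frac{\ln\tau}{\tau}$. We use upper and lower limits because we do not prove that $f_{N,L}(\tau)$ converges at fixed $\tau$.

\subsection{Differences with the infinite chain}
The logarithm in \eqref{eq:error} is the finite size error $\mathcal E_N(\ell,\tau)$ of \cite{PST}. According to that work it is exponentially small for $\tau<\tau_{\rm cr}$ and $\ell>2$. At late times it is at least of order $N^2$, for every finite $\ell$. In particular, the limits $\ell\to\infty$ and $\tau\to\infty$ play very different roles: the free energy diverges with $\tau$ if $L=\infty$, and tends to zero if $\ell$ is finite.

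The recovery is nevertheless slow. The infinite-time average of the echo is the sum of the squared weights of $\lvert\psi_0\rangle$ on the energy levels, which is at least $2^{-L}$. At fixed density, main result \ref{main2} keeps the echo below $L^{-cL}$, for some $c>0$, from a large multiple of $L$ up to $t=L^2$. The echo therefore stays far below its average while the fastest excitations make of order $L$ laps.

\section{Techniques and sketch of the proofs}
The amplitude is the determinant of an $N\times N$ block of the one-particle propagator. If $\cnt(s)$ counts the singular values of this block that are at most $e^{-s}$, then
\begin{equation}\label{eq:layer}
-\ln|\mG_{N,L}(t)|=\int_0^\infty\cnt(s)\,\dd s .
\end{equation}

\subsection{Main result 2: Fourier matrices}
The propagator multiplies the mode of momentum $\theta$ by $e^{2it\cos\theta}$. Near a given $\theta$ this phase is almost quadratic in the mode number $j$. It resembles $e^{\pm i\pi j^2/m}$ with $m\approx L^2/(4\pi t|\cos\theta|)$. For an exactly quadratic phase, every $m$ modes contribute one copy of the $\nu m\times\nu m$ corner of the $m\times m$ Fourier matrix, whose determinant has modulus about $\exp[-m^2\Phi(\nu)/2\pi^2]$.

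Summing over the modes gives $\int\dd\theta/|\cos\theta|$. The approximation stops at $|\cos\theta|\approx\sqrt{L/t}$, and this cutoff produces the factor $\ln(t/L)$. Section \ref{sec:fourier} turns the picture into a supply of trial vectors, which bounds $\cnt(s)$ from below.

\subsection{Main result 1: Excluding further small singular values}
The lower bound on the echo requires two more ingredients. The first is an uncertainty principle (Section \ref{sec:up}). A wave function that almost completely leaves the block gives a rational function which nearly interpolates $e^{2it\cos\theta}$ at the allowed momenta. A degree count shows that it nearly satisfies a difference equation off the real axis as well. This forces the wave function to concentrate at $\theta=\pm\pi/2$.

The degree count needs a small margin, and so a few singular values escape it. The second ingredient (Section \ref{sec:toda}) bounds these with the help of the Toda lattice. It is the only source of exceptional times. Section \ref{sec:law} assembles the estimates and derives main results \ref{main3} and \ref{main4}.

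\part*{Detailed statements and proofs}
\addcontentsline{toc}{part}{Detailed statements and proofs}

\section{Setup: Loschmidt echo and singular values}\label{sec:setup}
We write
\[
\nu=\frac NL,\qquad T=\frac tL,\qquad d=\frac{L}{\sqrt T},\qquad\text{so that}\quad d^2=\frac{L^3}{t}.
\]
The letter $C$ denotes absolute constants. To prove main results \ref{main1} and \ref{main2} it suffices to consider an arbitrary sequence of triples $(N,L,t)$ with $T\to\infty$ and $T\le L$. The symbol $o(\cdot)$ refers to this sequence, and inequalities are asserted for all its sufficiently late terms. For main result \ref{main1} we may assume in addition that
\begin{equation}\label{eq:range}
T=o(L^{2/3}).
\end{equation}

\subsection{Free fermions}
By the Jordan--Wigner transformation \cite{LSM}, the flipped spins are free fermions with one-particle space
\[
\mathscr H=\{\psi:\Z\to\mathbb C\ :\ \psi(a+L)=e^{i\phi}\psi(a)\},\qquad \|\psi\|^2=\sum_{a=0}^{L-1}|\psi(a)|^2 .
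\]
Here $\phi=0$ for odd $N$ and $\phi=\pi$ for even $N$. The discrete matrix model in \cite{PST} has $\phi=0$ for all $N$. We cover both by allowing either value for any $N$.

Let $(J\psi)(a)=\psi(a+1)+\psi(a-1)$ and $U=e^{itJ}$. For a set $\Omega$ of sites modulo $L$, let $P_\Omega$ be the projection onto functions supported in $\Omega$, and put $P=P_{\{0,\dots,N-1\}}$. Then $\mG_{N,L}=\det A$, where $A$ is $PUP$ restricted to the range of $P$. The function $\cnt(s)$ in \eqref{eq:layer} refers to $A$.

The Fourier transform
\begin{equation}\label{eq:ft}
v(j)=\frac1{\sqrt L}\sum_{a=0}^{L-1}\psi(a)e^{ia\theta_j},\qquad\theta_j=\frac{2\pi j+\phi}{L},
\end{equation}
identifies $\mathscr H$ with $\ell^2(\Z_L)$. It turns $U$ into multiplication by $w(\theta_j)$, where $w(\theta)=e^{2it\cos\theta}$. For $X\subset\mathbb R/\Z$ and any $M$, let $\Pi_X$ be the projection in $\ell^2(\Z_M)$ onto the waves $j\mapsto e^{2\pi ixj}$ with frequency $x\in X\cap M^{-1}\Z$. Then $P$ becomes $\Pi_{[0,\nu)}$. We will often use
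\begin{equation}\label{eq:modes}
\#\{j\in\Z_L:|\cos\theta_j|\le y\}\le Ly+2 .
\end{equation}

\subsection{Reflection sectors}\label{sec:sectors}
The reflection $(R\psi)(a)=\psi(N-1-a)$ commutes with $J$ and $P$. Hence $A=A_+\oplus A_-$ according to the eigenvalue of $R$, and $\cnt=\cnt_++\cnt_-$.

Each sector has a real orthonormal basis $e_1,\dots,e_M$. Each $e_k$ is supported on the one or two sites at a given distance from the centre $(N-1)/2$, and this distance grows by one with $k$. In this basis $J$ is real, symmetric and tridiagonal. Its off-diagonal entries $c_k=J_{k,k+1}$ equal $1$, except that the first and the last may equal $\sqrt2$. The matrix $A_\pm$ is a leading principal block of $U$ in its sector.

\subsection{Counting with quadratic forms}
For a nonnegative quadratic form $\mQ$, let $\mN(\mQ,s)$ be the largest dimension of a subspace on which $\mQ(v)\le e^{-2s}\|v\|^2$. A perturbation of rank $r$ changes $\mN$ by at most $r$.

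\begin{lem}\label{lem:form}
Let $V$ be unitary and $\Pi$ an orthogonal projection. Let $\cnt_V(s)$ count the singular values at most $e^{-s}$ of $\Pi V\Pi$ on the range of $\Pi$, and put $\mQ(v)=\|(1-\Pi)v\|^2+\|\Pi Vv\|^2$. Then, for $s\ge2$,
\[
\cnt_V(s)\le\mN(\mQ,s)\le\cnt_V(s-2).
\]
\end{lem}
\begin{proof}
The first inequality follows by restricting $\mQ$ to the range of $\Pi$. If $\mQ(v)\le e^{-2s}\|v\|^2$, then $\|\Pi v\|\ge\|v\|/2$ and $\|\Pi V\Pi v\|\le2e^{-s}\|v\|\le e^{2-s}\|\Pi v\|$. This gives the second.
\end{proof}

\section{An uncertainty principle on the ring}\label{sec:up}
\subsubsection*{Statement of the result}
Call an integer $D$ \emph{admissible for $s$} if $D\ge110\,T$ and $D\ln\frac{D}{55T}\ge s$. For an interval $\Omega$ of sites, let $\Omega^+$ be $\Omega$ enlarged by $D$ sites at each end.

\begin{prop}\label{prop:up}
There is an absolute constant $C_0\ge1$ with the following property. Let $C_0\ln L\le s\le L$ and let $D$ be admissible for $s$. Suppose that $\psi$ is a unit vector supported in an interval $\Omega$, with Fourier transform $v$, and that $\|P_{\Omega^+}U\psi\|\le e^{-s}$. Then $s\le C_0d$, and
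\[
|\cos\theta_j|\le\frac{C_0L}{Ts}\qquad\text{whenever}\quad|v(j)|\ge\frac1L .
\]
\end{prop}

We use the minimum modulus theorem, a consequence of Cartan's lemma.
\begin{lem}[{\cite[Ch.~I, Thm.~11]{Levin}}]\label{lem:cartan}
Let $g$ be holomorphic with $|g|\le e^{B}$ on $|z|\le2er_0$, let $g(0)=1$, and let $0<\eta<1$. Then $\ln|g(z)|\ge-\big(2+\ln\frac{3e}{2\eta}\big)B$ for all $|z|\le r_0$ outside a family of discs whose radii sum to at most $4\eta r_0$.
\end{lem}
The proof of Proposition \ref{prop:up} has three steps.

\subsubsection*{Step 1. A difference equation in the complex plane}
By translation we may take $\Omega=\{0,\dots,n-1\}$. The hypothesis forces $n+2D<L$. Set
\[
p(\theta)=\frac1{\sqrt L}\sum_{a=0}^{n-1}\psi(a)e^{ia\theta},\qquad
q(\theta)=\frac1{\sqrt L}\sum_{a=n+D}^{L-D-1}(U\psi)(a)e^{ia\theta}.
\]
Then $|p|,|q|\le e^{L|\Im\theta|}$. At each $\theta_j$ we have $p=v(j)$ and $|q-wp|\le e^{-s}$. Put $h=2\pi/L$ and
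\[
\rho(\theta)=\frac{w(\theta+h)}{w(\theta)}=\exp\left[-4it\sin\tfrac h2\,\sin\left(\theta+\tfrac h2\right)\right].
\]
For $|\Im\theta|\le1$ the exponent has modulus at most $4\pi T\cosh1\le20T$. Truncate the exponential series at order $D$. This gives a trigonometric polynomial $\rho_D$ of degree at most $D$ which satisfies, in the same strip,
\[
|\rho-\rho_D|\le\sum_{k>D}(55T/D)^k\le(55T/D)^D\le e^{-s}.
\]
Now consider
\[
W(\theta)=p(\theta)q(\theta+h)-\rho_D(\theta)p(\theta+h)q(\theta).
\]
This expression vanishes if $q$ is replaced by $wp$ and $\rho_D$ by $\rho$. Hence $|W(\theta_j)|\le3e^{-s}$ for all $j$.

The key point is that $W$ contains only the $L-1$ consecutive exponentials $e^{ia\theta}$ with $n\le a\le n+L-2$. These are orthogonal on the $L$ points $\theta_j$. So each coefficient of $W$ is at most $3e^{-s}$ in modulus, and
\begin{equation}\label{eq:diff}
|p(\theta)q(\theta+h)-\rho(\theta)p(\theta+h)q(\theta)|\le3L\,e^{-s+2L|\Im\theta|},\qquad|\Im\theta|\le1 .
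\end{equation}

\subsubsection*{Step 2. Choice of a horizontal segment}
Let $\theta_*=\theta_j$ with $|v(j)|\ge1/L$. Such a $j$ exists because $\|v\|=1$. Then $|(pq)(\theta_*)|\ge1/(2L^2)$. Let $r\le1/8$ satisfy $Lr\ge\max(2\pi,\ln2L)$; its value is fixed in Step 3.

Apply Lemma \ref{lem:cartan} to $pq/(pq)(\theta_*)$ around $\theta_*$, with $r_0=4r$, $\eta=1/64$ and $B=46Lr$. Combined with the upper bounds on $p$ and $q$, it gives an absolute constant $\kappa\ge4$ such that
\begin{equation}\label{eq:pq}
e^{-\kappa Lr}\le|p(\theta)|,\,|q(\theta)|\le e^{\kappa Lr}
\end{equation}
for $|\theta-\theta_*|\le4r$, outside discs whose diameters sum to at most $r/2$.

For one choice of sign, $|\cos(\theta_*\pm u)|=|\cos\theta_*|\cos u+|\sin\theta_*|\sin u$ for all $0\le u\le\pi/2$. On the corresponding interval $\theta_*\pm[r,3r]$ the cosine therefore has constant sign, and its modulus is at least
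\[
\gamma=\tfrac13\left(|\cos\theta_*|+r\right).
\]
Choose $y$ of the opposite sign to this cosine, with $r\le|y|\le2r$, so that the line $\Im\theta=y$ misses the discs. Then \eqref{eq:pq} holds on the whole segment $\theta_*\pm[r,3r]+iy$.

\subsubsection*{Step 3. Iteration along the segment}
Let $z_0$ be the left end of the segment, and let $z_k=z_0+kh$ for $0\le k\le k_1=\lceil r/h\rceil$. These points lie on the segment since $h\le r$. For $k<k_1$,
\[
|\rho(z_k)|=\exp\left[4t\sin\tfrac h2\,\cos\left(\Re z_k+\tfrac h2\right)\sinh y\right]\le e^{-th\gamma r}.
\]
By \eqref{eq:diff} and \eqref{eq:pq}, the ratios $Q_k=q(z_k)/p(z_k)$ satisfy
\[
|Q_{k+1}-\rho(z_k)Q_k|\le3L\,e^{-s+(2\kappa+4)Lr}.
\]
Iterating, and using $k_1\le L$ and $3L^2\le e^{2Lr}$, we get
\[
e^{-2\kappa Lr}\le|Q_{k_1}|\le e^{2\kappa Lr-t\gamma r^2}+e^{-s+(2\kappa+6)Lr}.
\]
Set $C_0=(12\kappa+3)(4\kappa+8)$ and $r=s/((4\kappa+8)L)$. The conditions on $r$ follow from $C_0\ln L\le s\le L$. The last term above is now at most $\frac12e^{-2\kappa Lr}$, so $t\gamma r^2\le(4\kappa+1)Lr$. In other words,
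\[
Tr\left(|\cos\theta_*|+r\right)\le12\kappa+3 .
\]
The two terms on the left give the two conclusions of Proposition \ref{prop:up}.\qed

\subsubsection*{Consequences for the singular values}
Assume \eqref{eq:range}, which says that $\Lambda=d/T=LT^{-3/2}$ tends to infinity. From now on we fix
\[
s_0=(C_0+1)d,\qquad D=\lceil2s_0/\ln\Lambda\rceil .
\]
Eventually $D/(55T)\ge\sqrt\Lambda$, so $D$ is admissible for all $s\le s_0$. Also $C_0\ln L\le L/T\le s_0\le L$. Since $\ln L=\ln\Lambda+\frac32\ln T$, we have
\begin{equation}\label{eq:Dsmall}
D\,(d+D\ln L)=o(d^2\ln T).
\end{equation}

\begin{cor}\label{cor:rough}
Assume \eqref{eq:range}.
\begin{itemize}
\item[(i)] If $\psi$ is supported in an interval $\Omega$, then $\|P_{\Omega^+}U^{\pm1}\psi\|\ge e^{-s_0}\|\psi\|$.
\item[(ii)] $\cnt(s)\le2D$ for $s\ge s_0$, and $\cnt(s)\le2D+Cd^2/s$ for $L/T\le s\le s_0$.
\end{itemize}
\end{cor}
\begin{proof}
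Since $s_0>C_0d$, no vector satisfies the hypothesis of Proposition \ref{prop:up} with $s=s_0$. This proves (i) for $U$. The case of $U^{-1}=\overline U$ follows by complex conjugation.

For (ii), take a subspace of dimension $\cnt(s)$ on which $\|A\psi\|\le e^{-s}\|\psi\|$. Require $\psi$ to vanish on the $D$ outermost sites at each end of the block. If $s\ge s_0$, no unit vector remains. If $L/T\le s\le s_0$, require also that $v(j)=0$ whenever $|\cos\theta_j|\le C_0L/(Ts)$. By \eqref{eq:modes} these are at most $Cd^2/s$ conditions. A remaining unit vector would have $|v(j)|<1/L$ for all $j$, which is impossible.
\end{proof}

\subsubsection*{Relation with earlier works}
The degree count in Step 1 is a finite difference version of the Wronskian argument that bounds the order of vanishing in Pad\'e approximation and in transcendence theory \cite{Shid}. Here $\rho$ is not rational and the interpolation is not exact, which is why the margin $D$ appears.

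\section{The smallest singular value and the Toda lattice}\label{sec:toda}
\subsubsection*{Statement of the result}
In either reflection sector, let $\Delta_k(t)$ be the $k$th leading principal minor of $U$. It is entire in $t$, with $\Delta_k(0)=1$ and $|\Delta_k(t)|\le e^{2L|t|}$. By Jensen's formula it has at most $24L^3$ zeros in $|t|\le4L^2$. We define $E_{N,L}$ as the set of real points within $L^{-7}$ of one of these zeros, for any $k$ and either sector. There are $L$ minors in total, so $E_{N,L}$ has measure at most $48L^{-3}$.

\begin{prop}\label{prop:min}
If \eqref{eq:range} holds and $t\notin E_{N,L}$, then $\ln\|A^{-1}\|\le C(d+D\ln L)$.
\end{prop}

We work in one sector. The proof uses the classical solution of the Toda lattice by matrix factorization \cite{Symes}. The Toda equation also appears in \cite{PST}, where it relates even and odd $N$.

\subsubsection*{Step 1. Logarithmic derivatives}
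We recall Landau's lemma \cite[\S3.9, Lemma $\alpha$]{Tit}. If $g$ is holomorphic and $|g/g(0)|<e^B$ on $|z|\le r_0$, with $B>1$, then
\[
\Big|\frac{g'(z)}{g(z)}-\sum_{|z_i|\le r_0/2}\frac1{z-z_i}\Big|\le\frac{CB}{r_0}\qquad\text{for }|z|\le\frac{r_0}4,
\]
where the $z_i$ are the zeros of $g$. With $r_0=8L^2$ this gives $|(\ln\Delta_k)'|\le CL^{10}$ on the disc of radius $L^{-7}/2$ around $t$. Cauchy's estimate then gives $|(\ln\Delta_k)''(t)|\le CL^{17}$.

\subsubsection*{Step 2. The triangular factors}
As $U$ is symmetric and no $\Delta_k$ vanishes near $t$, we can write
\[
U=YZ,\qquad Z=\mathrm{diag}(\eta_k)\,Y^{\top},\qquad\eta_k=\Delta_k/\Delta_{k-1},
\]
where $\Delta_0=1$ and $Y$ is lower triangular with unit diagonal. Put $\tilde J=Y^{-1}JY$. Since $U$ commutes with $J$, also $\tilde J=ZJZ^{-1}$. The two expressions show that $\tilde J$ is tridiagonal, with $\tilde J_{k,k+1}=c_k$. The $(l,k)$ entry of $JY=Y\tilde J$ reads
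\begin{equation}\label{eq:rec}
c_lY_{l+1,k}=c_{k-1}Y_{l,k-1}+(\tilde J_{kk}-J_{ll})Y_{lk}+\tilde J_{k+1,k}Y_{l,k+1}-c_{l-1}Y_{l-1,k},
\end{equation}
where terms with an index out of range are omitted.

Differentiating $U=YZ$ in $t$ gives $i\tilde J=Y^{-1}Y'+Z'Z^{-1}$. Hence $i\tilde J_{kk}=(\ln\eta_k)'$ and $i\tilde J_{k+1,k}=Y'_{k+1,k}$. Summing the diagonal cases of \eqref{eq:rec} gives $c_kY_{k+1,k}=-i(\ln\Delta_k)'-\sum_{l\le k}J_{ll}$, so that $c_k\tilde J_{k+1,k}=-(\ln\Delta_k)''$. By Step 1, all entries of $\tilde J$ are $O(L^{17})$.

Let $\lambda_j=\max_k|Y_{k+j,k}|$, so $\lambda_0=1$ and $\lambda_{-1}=0$. For $l=k+j$, the left side of \eqref{eq:rec} and the first term on the right lie on subdiagonal $j+1$. The other terms lie on subdiagonals $j$ and $j-1$. Iterate down to $k=1$, using $c_l\ge1$ and $\prod_lc_l\le2$. This yields $\lambda_{j+1}\le CL^{18}\max(\lambda_j,\lambda_{j-1})$, and so $\lambda_j\le L^{19j}$. By the Neumann series, $(Y^{-1})_{k+j,k}$ is a sum of at most $2^j$ products, each bounded by $L^{19j}$. Therefore
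\begin{equation}\label{eq:band}
|Y_{k+j,k}|,\ |(Y^{-1})_{k+j,k}|\le L^{20j}.
\end{equation}

\subsubsection*{Step 3. The uncertainty principle for particles and for holes}
The vector $\xi_k=(Y^{\top})^{-1}e_k$ lies in the span of $e_1,\dots,e_k$, and $U\xi_k=\eta_kYe_k$. Apply Corollary \ref{cor:rough}(i) to it, with an interval around the centre of the block. Only the components $k,\dots,k+D$ of $Ye_k$ enter, so \eqref{eq:band} gives
\[
\|\xi_k\|\le\Gamma|\eta_k|,\qquad\Gamma=2e^{s_0}L^{20D}.
\]
Similarly, $Ye_k$ lies in the span of $e_k,\dots,e_M$, so it is supported in an interval around the antipode of the centre. Also $U^{-1}Ye_k=\xi_k/\eta_k$. This time only the components $k-D,\dots,k$ of $\xi_k$ enter, and we get $1\le\|Ye_k\|\le\Gamma/|\eta_k|$.

It follows that $\|\xi_k\|^2/|\eta_k|\le\Gamma^3$. The inverse of the leading $n\times n$ block of $U$ is $\sum_{k\le n}\xi_k\xi_k^{\top}/\eta_k$. Hence $\|A_\pm^{-1}\|\le L\Gamma^3$, which proves Proposition \ref{prop:min}.\qed

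\section{Reduction to Fourier matrices}\label{sec:fourier}
\subsection{An exactly quadratic phase}
Let $F_{m,n}=\big(m^{-1/2}e^{2\pi iaa'/m}\big)_{0\le a,a'<n}$, where $1\le n\le m$.

\begin{lem}\label{lem:dft}
Let $m$ be even, let $K\ge1$ and $j_0$ be integers, and let $\omega(j)=e^{\pm i\pi(j-j_0)^2/m}$.
\begin{itemize}
\item[(i)] In $\ell^2(\Z_{Km})$, the compression of multiplication by $\omega$ to the range of $\Pi_{[0,n/m)}$ has the singular values of $F_{m,n}$, each repeated $K$ times.
\item[(ii)] These singular values all exceed $e^{-m}$.
\item[(iii)] $-\ln|\det F_{m,n}|=\frac{m^2}{2\pi^2}\left(\Phi(n/m)+o(1)\right)$ as $m\to\infty$, uniformly in $n$.
\end{itemize}
\end{lem}
\begin{proof}
(i) By translating and taking adjoints we may assume that $j_0=0$ and that the sign is $+$. Write the frequencies as $(a+\alpha/K)/m$ with $0\le a<m$ and $0\le\alpha<K$. Since $\omega$ has period $m$, it preserves $\alpha$. For each $\alpha$ its matrix is
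\[
\frac1m\sum_{j\in\Z_m}e^{i\pi j^2/m+2\pi i(a'-a)j/m}=g\,e^{-i\pi(a-a')^2/m},
\]
by completing the square, with $g$ independent of $a,a'$. Unitarity gives $|g|=m^{-1/2}$. The block $a,a'<n$ is thus $F_{m,n}$, multiplied on both sides by diagonal unitaries.

(ii) Let $z_a=e^{2\pi ia/m}$. Up to the factor $\sqrt m$, the columns of $F_{m,n}^{-1}$ are the coefficient vectors of the Lagrange polynomials $\prod_{a'<n,\,a'\ne a}(z-z_{a'})/(z_a-z_{a'})$. On $|z|=1$ the numerator is at most $2^{n-1}$. The denominator has modulus at least $m2^{n-m}$, because the product over all $a'\neq a$ in $\Z_m$ has modulus $m$. So $\|F_{m,n}^{-1}\|\le2^{m-1}$.

(iii) The Vandermonde formula gives
\begin{equation}\label{eq:cs}
|\det F_{m,n}|=m^{-n/2}\prod_{k=1}^{n-1}\Big(2\sin\frac{\pi k}m\Big)^{n-k}.
\end{equation}
With $y=n/m$, the logarithm of the product is $m^2$ times a Riemann sum for $\int_0^y(y-x)\ln(2\sin\pi x)\,\dd x$. The convergence is uniform, since the only singularities are logarithmic ones at $0$ and $1$. The series $-\ln(2\sin\pi x)=\sum_k\cos(2\pi kx)/k$ evaluates the integral as $-\Phi(y)/2\pi^2$.
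\end{proof}

\subsection{Windows in momentum space}
Put $c_*=1/(13C_0)$. Fix $0<\ep<c_*$ and $K=\lceil\ep^{-3}\rceil$. The $o(1)$ terms may depend on $\ep$, but the constants $C$ do not. Extend $\theta_j$ to complex arguments by \eqref{eq:ft}, and set
\[
\Theta(z)=2t\cos\theta_z,\qquad\mu(j)=\frac{2\pi}{|\Theta''(j)|}=\frac{L}{4\pi T|\cos\theta_j|}.
\]
The modes $0\le j<L$ with $T^{-1/2+\ep}\le|\cos\theta_j|\le T^{-\ep}$ form four intervals, two near $\theta=\pi/2$ and two near $3\pi/2$. We cover each one by consecutive disjoint \emph{windows} $I_b$, starting from the end where $|\cos\theta_j|$ is smallest. The window that starts at $j_b$ consists of $Km_b$ modes, where $m_b$ is an even integer within $1$ of $\mu(j_b)$. The last window may protrude. We have
\begin{equation}\label{eq:mb}
L^{\ep}/13\le LT^{\ep-1}/13\le m_b\le d .
\end{equation}

On the disc $|z-j_b|\le2Km_b$,
\[
|\cos\theta_z-\cos\theta_{j_b}|\le CKm_b/L\le CKT^{-2\ep}|\cos\theta_{j_b}| .
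\]
Hence $\Theta''=\pm(1+o(1))2\pi/m_b$ on this disc and $\mu=(1+o(1))m_b$ on $I_b$, uniformly in $b$. Choose an integer $j_b'$ so that $\beta_b(z)=\Theta(z)\mp\pi(z-j_b')^2/m_b$ satisfies $|\beta_b'(j_b)|\le\pi/m_b$. Since $\beta_b''=o(1/m_b)$, we have $|\beta_b'|\le\ep$ on the disc, and
\[
w(\theta_j)=\omega_b(j)\,e^{i\beta_b(j)},\qquad\omega_b(j)=e^{\pm i\pi(j-j_b')^2/m_b}.
\]

Let $n_b=\lceil\nu m_b\rceil$. Let $\tilde\cnt(s)$ count the singular values at most $e^{-s}$ of all the matrices $F_{m_b,n_b}$, each taken $K$ times. Let $\tilde\cnt_0(s)$ be the same count for the windows near $\pi/2$ only. Summing over the four intervals,
\[
\sum_bKm_b^2\sim\sum_b\sum_{j\in I_b}\mu(j)\sim4\cdot\frac L{2\pi}\cdot\frac{L}{4\pi T}\Big(\frac12-2\ep\Big)\ln T=(1-4\ep)\frac{d^2\ln T}{4\pi^2}.
\]
Lemma \ref{lem:dft}(iii) now gives
\begin{equation}\label{eq:model}
\int_0^\infty\tilde\cnt(s)\,\dd s=\big((1-4\ep)\Phi(\nu)+o(1)\big)\frac{d^2\ln T}{8\pi^4},
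\end{equation}
and the integral of $\tilde\cnt_0$ is given by half of the right-hand side.

\subsection{Passing between the ring and the windows}
Let $I$ be a window, with $|I|=Km_b$ modes. Let $\bar I$ be the real interval of length $|I|$ with half-integer ends that contains it. The \emph{core} $I^\circ$ is $\bar I$ with a length $2\ep|I|$ removed at each end. Define the entire function
\[
\chi_b(z)=\frac1{\sqrt{\pi|I|}}\int_{I^\circ}e^{-(z-u)^2/|I|}\,\dd u .
\]
On the real line $0\le\chi_b\le1$. Moreover, $\chi_b\ge1/3$ on the core and $\chi_b\le e^{-4\ep^2|I|}$ at the ends of $\bar I$.

\begin{lem}\label{lem:window}
For $g=\chi_b$ or $g=\chi_be^{-i\beta_b}$, and for $\ep\le x\le1-\ep$,
\[
\Big|\sum_{j\in I}g(j)e^{2\pi ixj}\Big|\le8|I|\,e^{-4\ep^2|I|}.
\]
\end{lem}
\begin{proof}
The sum is the integral of $g(z)e^{2\pi ixz}/(e^{2\pi iz}-1)$ around the rectangle $\Re z\in\bar I$, $|\Im z|\le\ep|I|$. On its boundary,
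\[
|g(z)|\le e^{2\ep|\Im z|}\chi_b(\Re z),\qquad\Big|\frac{e^{2\pi ixz}}{e^{2\pi iz}-1}\Big|\le2e^{-2\pi\ep|\Im z|}.
\]
Since $2\pi-2>4$, the integrand is at most $2e^{-4\ep^2|I|}$ on all four sides. The perimeter is at most $4|I|$.
\end{proof}

Fix $s$ with $LT^{\ep/2-1}\le s\le d$, so that $s\ge L^{\ep/2}$. Call a window \emph{active} if $m_b\ge c_*s$. By \eqref{eq:modes},
\begin{equation}\label{eq:active}
\sum_{b\ \text{active}}|I_b|\le Cd^2/s .
\end{equation}
Let $\mathscr K$ be the direct sum of $\ell^2(I_b)\cong\ell^2(\Z_{Km_b})$ over some set of active windows. The multiplier $\omega=\oplus\,\omega_b$ and the projections $\Pi_X$ act on each summand separately. Define contractions $S,S_1:\ell^2(\Z_L)\to\mathscr K$ by
\[
(Sv)(j)=\chi_b(j)v(j),\qquad(S_1v)(j)=\chi_b(j)e^{-i\beta_b(j)}v(j),\qquad j\in I_b .
\]
They satisfy $\omega S=S_1U$, and hence $US^*=S_1^*\omega$.

Suppose that $X',X''\subset\mathbb R/\Z$ are at distance at least $\ep$. Lemma \ref{lem:window} bounds the matrix elements of $S$ and $S_1$ between waves with frequencies in $X'$ and $X''$. Since $\ep^2|I_b|\ge m_b/\ep\ge s$, the Hilbert--Schmidt norm gives
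\begin{equation}\label{eq:leak}
\|\Pi_{X'}S\,\Pi_{X''}\|,\ \|\Pi_{X'}S_1\Pi_{X''}\|\le8L^{3/2}e^{-4s}\le e^{-2s}.
\end{equation}

Let $X=[0,\nu)$, $X_{\rm out}=\{x:\mathrm{dist}(x,X)<\ep\}$ and $X_{\rm in}=\{x:\mathrm{dist}(x,X^c)\ge\ep\}$. We compare the form of the ring with a relaxed and a strict form on $\mathscr K$:
\begin{align*}
\mQ(v)&=\|(1-\Pi_X)v\|^2+\|\Pi_XUv\|^2,\\
\mQ_{\rm rel}(u)&=\|(1-\Pi_{X_{\rm out}})u\|^2+\|\Pi_{X_{\rm in}}\omega u\|^2,\\
\mQ_{\rm str}(u)&=\|(1-\Pi_{X_{\rm in}})u\|^2+\|\Pi_{X_{\rm out}}\omega u\|^2 .
\end{align*}
By \eqref{eq:leak} and the two intertwining relations,
\begin{align*}
\|(1-\Pi_{X_{\rm out}})Sv\|&\le\|(1-\Pi_X)v\|+e^{-2s}\|v\|,\\
\|\Pi_{X_{\rm in}}\omega Sv\|&\le\|\Pi_XUv\|+e^{-2s}\|v\|,\\
\|(1-\Pi_X)S^*u\|&\le\|(1-\Pi_{X_{\rm in}})u\|+e^{-2s}\|u\|,\\
\|\Pi_XUS^*u\|&\le\|\Pi_{X_{\rm out}}\omega u\|+e^{-2s}\|u\| .
\end{align*}
Squaring and adding,
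\begin{equation}\label{eq:transfer}
\mQ_{\rm rel}(Sv)\le2\mQ(v)+4e^{-4s}\|v\|^2,\qquad
\mQ(S^*u)\le2\mQ_{\rm str}(u)+4e^{-4s}\|u\|^2 .
\end{equation}
Finally, let $\mQ_0$ be the form on $\mathscr K$ obtained by using $[0,n_b/m_b)$ in place of both $X_{\rm in}$ and $X_{\rm out}$ in window $b$. Lemmas \ref{lem:form} and \ref{lem:dft}(i) apply to $\mQ_0$. In each window the replacement affects at most $C\ep|I_b|$ frequencies. By \eqref{eq:active},
\begin{equation}\label{eq:rank}
\mathrm{rank}(\mQ_{\rm rel}-\mQ_0),\ \mathrm{rank}(\mQ_{\rm str}-\mQ_0)\le C\ep d^2/s .
\end{equation}

\subsection{Comparison of the singular values}
\begin{prop}\label{prop:compare}
\begin{itemize}
\item[(i)] For $LT^{\ep/2-1}\le s\le d$ and either reflection sector,
\[
\cnt_\pm(s)\ge\tilde\cnt_0(s+5)-C\ep d^2/s .
\]
\item[(ii)] If \eqref{eq:range} holds and $LT^{2\ep-1}\le s\le dT^{-2\ep}$, then
\[
\cnt(s)\le\tilde\cnt(s-4)+2D+C\ep d^2/s .
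\]
\end{itemize}
\end{prop}
\begin{proof}
(i) Build $\mathscr K$ from the active windows near $\pi/2$. Inactive windows have $m_b<s$, so by Lemma \ref{lem:dft}(ii) they do not contribute to $\tilde\cnt_0(s+5)$. By Lemma \ref{lem:form} and \eqref{eq:rank}, the inequality $\mQ_{\rm str}(u)\le e^{-2s-10}\|u\|^2$ holds on a subspace of dimension at least $\tilde\cnt_0(s+5)-C\ep d^2/s$. Require $u$ to vanish outside the cores. By \eqref{eq:active} this costs at most $C\ep d^2/s$ further dimensions.

For such $u$, the vector $v=S^*u$ has $\|v\|\ge\|u\|/3$, and $\mQ(v)\le3e^{-2s-10}\|u\|^2$ by \eqref{eq:transfer}. The reflection $R$ sends momentum $\theta$ to $-\theta$, so $v$ and $Rv$ have disjoint supports. Thus $v_\pm=(v\pm Rv)/2$ has $\|v_\pm\|^2\ge\|u\|^2/18$. Since $\mQ(v)=\mQ(v_+)+\mQ(v_-)$, we obtain
\[
\mQ(v_\pm)\le54e^{-2s-10}\|v_\pm\|^2\le e^{-2(s+2)}\|v_\pm\|^2 .
\]
The map $u\mapsto v_\pm$ is injective, and Lemma \ref{lem:form} in the sector proves (i).

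(ii) Build $\mathscr K$ from all active windows. Take a subspace of dimension $\cnt(s)$ on which $\|A\psi\|\le e^{-s}\|\psi\|$, and impose three sets of conditions:
\begin{itemize}
\item $\psi$ vanishes on the $D$ outermost sites at each end of the block;
\item $v(j)=0$ if $|\cos\theta_j|<T^{-1/2+\ep}$;
\item $v(j)=0$ if $j$ lies in an active window but outside its core.
\end{itemize}
The second set has at most $dT^\ep+2=o(d^2/s)$ members. So the total is at most $2D+C\ep d^2/s$.

Let $v$ be a remaining unit vector and suppose that $|v(j)|\ge1/L$. Proposition \ref{prop:up} gives $|\cos\theta_j|\le C_0L/(Ts)\le T^{-\ep}$. So $j$ lies in a window, and $\mu(j)\ge s/(4\pi C_0)$. That window is active, and $j$ is in its core. The modes with $|v(j)|<1/L$ carry a total weight below $1/L$. Hence $\|Sv\|^2\ge1/10$, and \eqref{eq:transfer} gives
\[
\mQ_{\rm rel}(Sv)\le3e^{-2s}\le e^{-2(s-2)}\|Sv\|^2 .
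\]
The remaining subspace therefore has dimension at most $\mN(\mQ_{\rm rel},s-2)$. By \eqref{eq:rank} and Lemma \ref{lem:form}, this is at most $\tilde\cnt(s-4)+C\ep d^2/s$.
\end{proof}

\subsubsection*{Relation with earlier works}
Counting eigenvalues by smooth localization is standard in spectral theory \cite{CFKS}. Barnett \cite{Barnett} used localized trial vectors, including Gaussian ones, to show that contiguous Fourier submatrices are exponentially ill-conditioned. Shah and Urschel \cite{SU} found the exact rate for square submatrices. Lemma \ref{lem:dft}(ii) is a crude bound of this kind.

The product \eqref{eq:cs} is the partition function of $U(n)$ Chern--Simons theory on $S^3$ at level $m-n$, and Lemma \ref{lem:dft}(iii) is its well-known planar limit \cite{Periwal,Marino}. This is the origin of the trilogarithm in the main results.

\section{The late-time law}\label{sec:law}
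\subsubsection*{Upper bound on the echo: main result 2}
Integrate Proposition \ref{prop:compare}(i) from $s_1=LT^{\ep/2-1}$ to $d$. The error term contributes at most $C\ep d^2\ln T$. By \eqref{eq:mb} and Lemma \ref{lem:dft}(ii), $\tilde\cnt_0$ vanishes beyond $d$. Its integral over $[0,s_1+5]$ is at most $(s_1+5)\sum_bKm_b=o(\sum_bKm_b^2)$. So \eqref{eq:model} gives the main term. As $\ep$ is arbitrary,
\begin{equation}\label{eq:sector}
-\ln|\det A_\pm|\ge\big(\Phi(\nu)-o(1)\big)\frac{d^2\ln T}{16\pi^4}.
\end{equation}
Since $\mL_{N,L}=|\det A_+|^2|\det A_-|^2$, main result \ref{main2} follows.\qed

\subsubsection*{Lower bound on the echo: main result 1}
Assume \eqref{eq:range} and $t\notin E_{N,L}$. We split the integral \eqref{eq:layer} as follows.
\begin{itemize}
\item On $[0,L/T]$, the trivial bound $\cnt\le L$ contributes at most $d^2$.
\item On $[L/T,LT^{2\ep-1}]$ and $[dT^{-2\ep},s_0]$ we use Corollary \ref{cor:rough}(ii). Apart from the term $2D$, these intervals contribute at most $Cd^2(1+\ep\ln T)$.
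\item On $[LT^{2\ep-1},dT^{-2\ep}]$ we use Proposition \ref{prop:compare}(ii). Apart from the term $2D$, the contribution is at most \eqref{eq:model} plus $C\ep d^2\ln T$.
\item Beyond $s_0$ only the term $2D$ remains. By Proposition \ref{prop:min}, $\cnt(s)=0$ for $s>C(d+D\ln L)$. By \eqref{eq:Dsmall}, all the terms $2D$ together contribute $o(d^2\ln T)$.
\end{itemize}
As $\ep$ is arbitrary,
\begin{equation}\label{eq:total}
-\ln|\det A|\le\big(\Phi(\nu)+o(1)\big)\frac{d^2\ln T}{8\pi^4},
\end{equation}
which is main result \ref{main1}.\qed

\subsubsection*{Finite versus infinite system: main result 3}
The set of $\tau$ with $N\tau\in E_{N,L(N)}$ has measure $O(N^{-4})$. By the Borel--Cantelli lemma, almost every $\tau$ lies in only finitely many of these sets. If in addition $\tau\ge2C_\delta\ell$, main results \ref{main1} and \ref{main2} apply to $t=N\tau$ for all large $N$. They place every limit point of $f_{N,L}(\tau)$ between the two values
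\[
\big(\Phi(1/\ell)\pm\delta\big)\frac{\ell^3}{8\pi^4\tau}\ln\frac\tau\ell .
\]
This proves the first assertion.

For \eqref{eq:error} we need an upper bound for the infinite chain. The behaviour $f\sim\frac14\ln\tau$ is predicted in \cite{KLM,BGKLMP}, and the half that we need has a short proof. We start from the matrix model \cite{KLM,PST}
\[
\mG_{N,\infty}(t)=\frac1{N!}\int_{[0,2\pi]^N}\prod_{a<a'}4\sin^2\frac{\theta_a-\theta_{a'}}2\ \prod_ae^{2it\cos\theta_a}\frac{\dd\theta_a}{2\pi}.
\]
Deform each contour to $\theta_a=x_a-i\sin x_a$, and put $u_a=\sin^2x_a$. Then $|e^{2it\cos\theta_a}|\le e^{-2tu_a}$, and each factor of the first product is bounded by $C$.

Assign each $x_a$ to the nearer of $0$ and $\pi$ modulo $2\pi$. At least $N(N-2)/4$ pairs are assigned to the same point. For such a pair the factor is at most $C(u_a+u_{a'})\le C\tau^{-1}e^{\tau(u_a+u_{a'})}$. These exponentials multiply to at most $e^{t\sum_au_a}$, which the weight absorbs. Hence
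\[
|\mG_{N,\infty}(N\tau)|\le C^{N^2}\tau^{-N(N-2)/4},\qquad\tau\ge1 .
\]
By the first assertion, $\limsup_Nf_{N,L}(\tau)\le1$ for almost every large $\tau$. The two bounds give \eqref{eq:error}.\qed

\subsubsection*{The open chain: main result 4}
Under the hypotheses of main result \ref{main1}, subtract \eqref{eq:sector} for $A_+$ from \eqref{eq:total}. This shows that \eqref{eq:sector} is sharp for $A_-$.

Now consider an open chain of $M$ qubits with the first $n$ flipped. Take the ring with $\phi=0$, $L=2M+2$ and $N=2n+1$. In its odd sector $J$ is the adjacency matrix of a path with $M$ vertices, and $A_-$ is the leading $n\times n$ block of $e^{itJ}$. The echo of the open chain is therefore $|\det A_-|^2$. Since $d^2\ln T\sim(8M^3/t)\ln(t/M)$ and $N/L-n/M\to0$, main result \ref{main4} follows.\qed

\section{Discussion}
The infinite chain is a guide to a ring of fixed density only for a bounded range of $\tau$. At late times the return rate of the ring decreases, and its leading term comes from the momenta of nearly maximal speed, $\theta\approx\pm\pi/2$. On the infinite chain the late-time amplitude is instead governed by the momenta at rest, $\theta=0$ and $\pi$ \cite{KLM}.

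Two questions remain open. First, we prove the lower bound on the echo only for $t\ll L^{5/3}$, while the upper bound reaches $t=L^2$. The restriction arises because Proposition \ref{prop:up} needs a margin of order $t/L$, and Proposition \ref{prop:min} treats all the singular values lost to this margin as if they were the smallest one. We expect the law to hold for most times up to $L^2$.

Second, our estimates do not describe $t/L$ of order one. A new winding number around the ring becomes classically allowed whenever $2t/L$ passes an integer. It would be interesting to know whether this produces an infinite sequence of DQPTs on top of the decay found here.

\end{document}
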